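\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage[authoryear]{natbib}
\usepackage{times,amsmath,amsthm,amssymb,fullpage,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vc}{\mathbf{c}}

\begin{document}

\title{When Do $k$-way Co-occurrences Determine Higher-order Ones?\\
A Sharp Threshold in the Corpus Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counting larger groups of words is usually justified by the context that smaller groups discard.
We determine how long a random corpus must be before a non-negligible part of that context is discarded.
Fix a window length $W$ and an order $2\le k<W$, put $m=\binom{W-1}{k-1}$, and let the vocabulary size $n$ grow.
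Suppose that $W\ge k+2$ and that the text is emitted by a uniformly mixing latent Markov chain, with all word probabilities within a constant factor of $1/n$.
We prove an all-or-nothing transition at corpus length $N^*=(\ee/m)\exp(H(q)-\bar H/m)$, where $H(q)$ is the entropy of a $k$-way co-occurrence and $\bar H$ is the entropy rate of the text.
At length $\gamma N^*$ with $\gamma<1$, the counts of order at most $k$ determine all but a vanishing fraction of the higher-order co-occurrences.
With $\gamma>1$, no estimator of those co-occurrences is asymptotically better than predicting none.
Assuming only that word probabilities are at most $n^{-1+o(1)}$ and that the length lies between $n$ and $n^k$, we prove the same transition at length $n^{k-1/m+o(1)}$, with a polynomial-time estimator polynomially below it.
This second result covers the random walk model of text in every dimension.
\end{abstract}

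\section{Introduction}

Most word embedding methods see a corpus only through its table of pair counts.
\citet{BYK} proposed to count $k$-way co-occurrences, that is, unordered groups of $k$ words in a common window.
They related the probability of such a group to the squared norm of the sum of its word vectors, and trained embeddings on orders up to five.
Their motivation is that a group of words cannot be recovered once it has been split into pairs.

This loss is easy to exhibit. Take a window of three words and the following two texts.
\begin{enumerate}[(a)]
\item \emph{John Anne Mary David Ruth John}
\item \emph{John Anne David Mary Ruth John}
\end{enumerate}
They have the same word counts and the same nine pairs, but only (a) contains the triple (\emph{John}, \emph{Anne}, \emph{Mary}).
The example depends on a well-placed repetition, however, and says little about a typical corpus.
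Sliding windows overlap, so a pair table imposes many consistency conditions on the text behind it.
As long as these conditions determine the triples, counting triples supplies no information, whatever objective is trained on them.

In this paper, we find the corpus length at which the next order starts to supply information.
Throughout, $n$ is the vocabulary size, $N$ is the corpus length, $W$ is a fixed window length and $m=\binom{W-1}{k-1}$.
\begin{itemize}
\item We prove a sharp threshold $N^*$, including its constant, for recovering higher-order co-occurrences from those of order at most $k$ (\S\ref{sec:main}).
It holds for $W\ge k+2$ and for uniformly mixing latent Markov sources whose word probabilities are of order $1/n$.
At a constant factor below $N^*$ almost all of them can be recovered, and at a constant factor above it almost none can.

\item For $n\le N\le n^k$, every $W>k$, and every source with word probabilities at most $n^{-1+o(1)}$, we show that the threshold is $n^{k-1/m+o(1)}$ (\S\ref{sec:exponent}).
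No stationarity or mixing is needed, and the estimator runs in polynomial time when $N\le n^{k-1/m-\epsilon}$.

\item We apply both results to the random walk model used by \citet{BYK} (\S\ref{sec:walk}).
The exponent holds under the Gaussian prior for every dimension and every walk.
The constant holds in fixed dimension, for bounded word vectors and a walk with uniform small steps.
\end{itemize}

\section{Related Work}

\citet{Arora} introduced the random walk model and derived the law of a word pair.
\citet{BYK} extended the calculation to $k$ words, and \citet{FG} added a syntactic interaction that appears in triples.
These works relate co-occurrence probabilities to model parameters.
Our question concerns the counts of one finite corpus.

The closest results are on recovering a random hypergraph from its graph projection \citep{BGP,BGPY,MG}.
For independent hyperedges of size $W$, \citet{BGPY} prove an all-or-nothing transition at $n^{2-2/(W+1)+o(1)}$ hyperedges, with or without edge multiplicities.
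Their estimator lists the cliques of the projection.
In our terms they treat $k=2$ with disjoint windows of uniform words, and they locate the exponent.
We treat every order, overlapping windows and dependent words, and we also locate the constant.
Overlap changes the exponent for pairs to $2-1/(W-1)$.
Our reduction to the overlap of two posterior samples (Lemma~\ref{lem:replica}) follows their Lemma~2.5.

For sliding windows, \citet{KPB} study the worst-case complexity of finding and counting the texts that have a given pair table.
They show that the weighted problem is NP-hard for every $W\ge3$.
Thresholds for random sequences are classical when ordered, contiguous substrings are observed \citep{DFS,LS}.
Here both the order and the spacing inside a group are hidden.

All-or-nothing transitions in other noiseless problems are studied by \citet{NZ}.
Our sharp bound uses the entropy method with a random order of exposure \citep{Rad,LL}.
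The balance of integrals that produces the factor $\ee$ resembles the Maxwell construction in coding theory \citep{MMU}.
For pairs, a text is a power of a path, and counting partial overlaps of such graphs is also central to \citet{KNP}.
The step that we have not seen elsewhere is to hide a small part of one posterior sample while encoding the other, which makes the entropy method tight.

\section{$k$-way co-occurrence tables}
\label{sec:main}

Fix integers $2\le k<j\le W$. All limits are as $n\to\infty$, and logarithms are natural.
A text is a sequence $X=(x_1,\dots,x_N)$ over a vocabulary $\cV$ of $n$ words.
An \emph{$r$-slot} is a set of $r$ positions whose first and last differ by less than $W$.
It \emph{ends} at its last position and \emph{carries} the multiset of words at its positions.
Let $M_r$ be the number of $r$-slots, and let $h_r(S)$ be the number that carry $S$.
A \emph{slot} means a $k$-slot. Exactly $m=\binom{W-1}{k-1}$ slots end at each position $t\ge W$.

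We observe the tables $T=(h_1,\dots,h_k)$ and wish to estimate $h_j$. The optimal relative error is
\begin{equation}
\err_j=\inf_{\hat h}\ \frac{\E\sum_S|\hat h(S)-h_j(S)|}{M_j},
\end{equation}
where $\hat h$ is computed from $T$, may be randomised, and may depend on the law of $X$.
The estimate $\hat h=0$ shows that $\err_j\le1$.
If $\err_j\to0$, then every sum over $j$-slots of a uniformly bounded loss can be evaluated from $T$ with expected error $o(N)$.

Let $(\vc_t)$ be a stationary Markov chain of discourses with marginal law $\cC$.
Given the chain, the words are independent and $x_t$ has law $p(\cdot\mid\vc_t)$.
We call this source \emph{regular} if there are constants $\Lambda$ and $g_0$, independent of $n$, such that
\begin{enumerate}[(i)]
\item $1/(\Lambda n)\le p(w\mid\vc)\le\Lambda/n$ for all $w$ and $\vc$;
\item for every $g\ge g_0$, the law of $\vc_{t+g}$ given any value of $\vc_t$ has a density with respect to $\cC$ that lies within $1\pm\ee^{-g/g_0}$.
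\end{enumerate}
Let $\bar H$ be the entropy rate of the words.
Let $q$ be the $k$-way co-occurrence law, that is, the law of the multiset carried by a uniformly chosen one of the $m$ slots that end at position $W$.

\begin{theorem}
\label{thm:sharp}
Suppose that $W\ge k+2$ and that the source is regular. Put
\begin{equation}
\label{eq:Nstar}
N^*=\frac{\ee}{m}\exp\Bigl(H(q)-\frac{\bar H}{m}\Bigr),
\end{equation}
and let $N/N^*\to\gamma\in(0,\infty)$. Then, for every $k<j\le W$, we have $\err_j\to0$ if $\gamma<1$ and $\err_j\to1$ if $\gamma>1$.
\end{theorem}

The proof is in the Appendix and uses the lemmas of \S\ref{sec:exponent}. Its outline is as follows.
Draw a second text $Y$ from the posterior given $T$, and let $\alpha$ be the expected fraction of its $j$-way co-occurrences that also occur in $X$.
We show that
\[
\max(0,\,mN\log\gamma)-o(N)\ \le\ H(Y\mid X)\ \le\ (1-\alpha)\,mN\log\gamma+o(N).
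\]
This forces $\alpha\to1$ when $\gamma<1$, and $\alpha\to0$ when $\gamma>1$.
For the upper bound we read $Y$ in order, using up the table as we go.
When a fraction $u$ of the table is left, a new word should cost $m\log(\ee\gamma u)$, which averages to $m\log\gamma$.
A direct argument obtains only the positive part of this cost, because the true continuation is always available.
Hiding a small part of $X$ adds a known, large amount of entropy, and this allows the negative part to be counted too.

\section{Recovering Higher-order Co-occurrences}
\label{sec:exponent}

Call a random text \emph{$\Lambda$-diffuse} if, for every $r$, any $r$ distinct positions hold any $r$ prescribed words with probability at most $(\Lambda/n)^r$.
Regular sources have this property.

\begin{theorem}
\label{thm:exponent}
Let $X$ be $\Lambda$-diffuse with $\Lambda=n^{o(1)}$, let $n\le N\le n^k$, and fix $\epsilon>0$ and $k<j\le W$.
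\begin{enumerate}[(a)]
\item If $N\le n^{k-1/m-\epsilon}$, then $\err_j\to0$. This is achieved by a polynomial-time estimator that uses only the support of $h_k$.
\item If $N\ge n^{k-1/m+\epsilon}$, then $\err_j\to1$.
\end{enumerate}
\end{theorem}

In this section $X$ and $N$ satisfy the hypotheses in the first sentence of the theorem. Note that $m\ge k\ge2$.
We use two elementary facts.
First, two given positions hold the same word with probability at most $\Lambda^2/n$.
Treating overlapping and disjoint $r$-slots separately, we get
\begin{equation}
\label{eq:repeat}
\E\,\#\{\text{other $r$-slots carrying the multiset of a given $r$-slot}\}
=O\bigl(\Lambda^2/n+N\Lambda^{2r}/n^r\bigr).
\end{equation}
For $r=j$ this is $o(1)$.
Second, let $B$ be a discrete random variable, and let $g\ge0$ be a function on its values that is determined by another random variable $U$.
Gibbs' and Jensen's inequalities give
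\begin{equation}
\label{eq:code}
H(B\mid U)\le\E[-\log g(B)]+\log\E\sum_z g(z).
\end{equation}
We call $-\log g(B)$ the \emph{cost} and $\sum_z g(z)$ the \emph{mass}.

Let $Y$ be a copy of $X$ that is conditionally independent of $X$ given $T$.
Then $Y$ has the same law and the same tables $T$ as $X$, and
\begin{equation}
\label{eq:HYX}
H(Y\mid X)=H(X)-H(T).
\end{equation}
A $j$-slot of $Y$ is \emph{shared} if its multiset is carried by some $j$-slot of $X$.
Let $\alpha$ be the expected fraction of $j$-slots that are shared.

\begin{lemma}
\label{lem:replica}
$1-2\alpha\le\err_j\le2(1-\alpha)+o(1)$.
\end{lemma}
\begin{proof}
Write $h^X$ and $h^Y$ for the two $j$-way tables.
The estimate $h^Y$ has error $2\sum_S(h^Y(S)-h^X(S))^+$.
Each $S$ that contributes is either absent from $X$ or repeated in $Y$, so \eqref{eq:repeat} gives the upper bound.

For the lower bound we may assume $\hat h\ge0$. Put $p_S=\Pr[h^X(S)>0\mid T]$.
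The difference $|\hat h(S)-h^X(S)|-h^X(S)$ equals $\hat h(S)$ when $h^X(S)=0$, and is at least $-\hat h(S)$ otherwise.
Its conditional mean is therefore non-negative when $p_S\le1/2$.
Hence the expected error is at least
$M_j-\E\sum_{S:\,p_S>1/2}h^X(S)\ge M_j-2\,\E\sum_Sp_Sh^X(S)$.
The last expectation is $\alpha M_j$, by the symmetry of $X$ and $Y$.
\end{proof}

We next count the short texts that the table permits.
A \emph{passage} is a sequence $y$ of $L\ge W$ distinct words. We refer to its positions as \emph{indices}.
It has $\ell=mL-b$ slots, where
\[
b=\sum_{i=1}^{W-1}\Bigl(m-\binom{i-1}{k-1}\Bigr).
\]
An \emph{alignment} $\phi$ assigns to each slot of $y$ a slot of $X$ that carries the same words. It is necessarily injective.
Join two slots of its image if they share a position, and call the connected components \emph{clusters}.
A cluster with $v$ positions and $s$ slots has \emph{defect} $m(v-k)-(s-1)$.

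\begin{lemma}
\label{lem:shape}
\begin{enumerate}[(a)]
\item Every defect is non-negative.
If $W\ge k+2$, a cluster with more than one slot has defect at least $1$.
A cluster with at least $W-1$ positions has defect at least $D_0=b-mk+1$.
\item If $L\ge2W$ and an injection $\psi:\{1,\dots,L\}\to\{1,\dots,N\}$ maps slots to slots, then $\psi$ is a translation or a reflection.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In increasing order, the $i$-th position of the cluster ends at most $\binom{\min(i,W)-1}{k-1}$ of its slots.
This number is $0$ for $i<k$, $1$ for $i=k$, $k$ for $i=k+1$, and never more than $m$.
So the defect is at least $0$, and at least $m-k$ if $v>k$. We have $m>k$ when $W\ge k+2$.
For $v\ge W-1$ the same sum gives $s\le mv-b$.

(b) Any two indices in a window lie in a common slot.
So the window $\{i,\dots,i+W-1\}$ maps to $W$ positions at mutual distance less than $W$, which form a window $A_i$.
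Consecutive $A_i$ share $W-1$ positions, so they differ by a shift of $\pm1$.
The sign is constant because $A_i\ne A_{i+2}$.
Finally, $A_i\setminus A_{i+1}=\{\psi(i)\}$ and $A_{i+1}\setminus A_i=\{\psi(i+W)\}$, which accounts for every index when $L\ge2W$.
\end{proof}

Put $J=\lceil\log^2n\rceil$ and $\rho=N/n^{k-1/m}$.
Order the clusters by their first slots in a fixed ordering of the slots of $y$.
Call a cluster \emph{crowded} if it comes within distance $2J$ of an earlier one.
Let $c(\phi)$ be the number of clusters, and let $D(\phi)$ be the sum of the defects plus the number of crowded clusters.

\begin{lemma}
\label{lem:count}
For fixed $L$, the expected number of pairs $(y,\phi)$ with $c(\phi)=c$ and $D(\phi)=D$ is at most $\rho^c\,n^{(b-D)/m+o(1)}$.
\end{lemma}
\begin{proof}
Describe $\phi$ by stating, for each slot and each index in it, which position of $X$ holds that word.
Up to translating each cluster there are $O(1)$ descriptions.
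A cluster has at most $N$ placements. Given the earlier ones, a crowded cluster has only $O(J)\le Nn^{-1/m}$.
There are at most $n^L$ passages.
Once the passage and the description are fixed, $X$ must hold prescribed words at all positions of all clusters.
A cluster with $v$ positions, $s$ slots and defect $\delta$ thus contributes the factor
\[
N(\Lambda/n)^v=\Lambda^v\rho\,n^{-(\delta+s)/m},
\]
with a further factor $n^{-1/m}$ if it is crowded.
Multiply these factors and use $\sum s=mL-b$.
\end{proof}

For fixed $L$, only finitely many values of $c$ and $D$ occur, so we may sum this bound over them.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
(a) Here $\rho\le n^{-\epsilon}$. Fix $L\ge2W$ with $\epsilon\ell/2^W\ge b/m+1$.
List the passages of length $L$ whose slots all have positive count in $h_k$.
Put $\hat h(S)=1$ if a $j$-slot of a listed passage carries $S$, and $\hat h(S)=0$ otherwise. This takes polynomial time.

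Every listed passage has an alignment. We apply Lemma~\ref{lem:count} to three kinds of alignment, using $\rho\,n^{(b-D_0)/m}=N$.
\begin{itemize}
\item All clusters have fewer than $W-1$ positions. Then $c\ge\ell/2^W$, and the expected number is $o(1)$.
\item Some cluster has at least $W-1$ positions, and $c\ge2$. Then $D\ge D_0$, and the expected number is at most $\rho Nn^{o(1)}=o(N)$.
\item There is one cluster, with more than $L$ positions. Then $D\ge D_0+m$, and the expected number is at most $Nn^{-1+o(1)}$.
\end{itemize}
Otherwise there is one cluster, and each word of $y$ occupies exactly one of its positions.
By Lemma~\ref{lem:shape}(b), the passage then occurs in $X$, forwards or backwards.
So the expected number of multisets with $\hat h(S)=1$ and $h_j(S)=0$ is $o(N)$.
Multisets with $h_j(S)\ge2$ contribute $o(N)$ to the expected error, by \eqref{eq:repeat}.
A $j$-slot of $X$ can be missed only if $L$ consecutive positions containing it repeat a word, which has probability $o(1)$.

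(b) Here $\rho\ge n^\epsilon$. The tables of order below $k$ have entropy $O(n^{k-1}\log n)=o(N)$.
The table $h_k$ takes at most $\binom{n^k+mN}{mN}\le(2\ee n^k/N)^{mN}$ values, and $H(X)\ge N\log(n/\Lambda)$.
By \eqref{eq:HYX},
\begin{equation}
\label{eq:rough}
H(Y\mid X)\ge mN\log\rho-o(N\log n).
\end{equation}
Cut $Y$ into blocks of a fixed length $L$. The leftover positions have entropy $O(\log n)$.
Let $I(B)$ be the number of shared $j$-slots inside a block $B$, and suppose that $B$ has distinct words.
Greedily choose at least $I(B)/C$ disjoint shared $j$-slots, where $C$ depends only on $W$.
Align the slots inside each of them with those inside a matching $j$-slot of $X$, and align the other slots arbitrarily.
Each chosen $j$-slot puts two slots in one cluster, so $c(\phi)\le\ell-I(B)/C$.

Apply \eqref{eq:code} with $g(y)=n^{-L}+\sum_\phi\rho^{-c(\phi)}$, summing over the alignments of $y$ when $y$ is a passage.
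The expected mass is at most $n^{b/m+o(1)}$ by Lemma~\ref{lem:count}.
A block repeats a word with probability $n^{-1+o(1)}$. Therefore
\[
H(B\mid X)\le\bigl(mL-\E I(B)/C\bigr)\log\rho+(b/m+o(1))\log n.
\]
Summing over blocks and comparing with \eqref{eq:rough} gives $\sum_B\E I(B)\le CbN/(m\epsilon L)+o(N)$.
The fraction of $j$-slots not inside a block is at most $W/L+o(1)$.
Since $L$ is arbitrary, $\alpha\to0$, and Lemma~\ref{lem:replica} applies.
\end{proof}

\section{The Random Walk Model}
\label{sec:walk}

In the model of \citet{Arora} and \citet{BYK}, the discourses are unit vectors in $\mathbb R^d$ and $p(w\mid\vc)\propto\exp(\vc^\top\mathbf w)$.

\subsection{Arbitrary dimension}

Under their prior, $\mathbf w$ is a standard Gaussian vector multiplied by a scalar in $[0,\kappa]$, independently of the walk.
Let $N\le n^k$. By a union bound, with probability at least $1-2/n$ we have
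$|\vc_t^\top\mathbf w|\le\kappa\sqrt{2(k+2)\log n}$ for all $t$ and $w$.
Given such word vectors and discourses, the text is $\Lambda$-diffuse with $\Lambda=\exp(O(\sqrt{\log n}))$.
Theorem~\ref{thm:exponent} thus applies for every $d$ and every walk.
Its lower bound holds even for an estimator that is told the word vectors and the discourses.

\subsection{Fixed dimension}

Fix $d\ge2$ and let all word vectors have norm at most $\kappa\sqrt d$. Then (i) holds with $\Lambda=\ee^{2\kappa\sqrt d}$.
Let $\vc_{t+1}$ be uniform on the spherical cap of fixed radius $\epsilon_2/\sqrt d$ around $\vc_t$.
This kernel preserves the uniform law and has bounded density, and some power of it has density bounded below.
Doeblin's argument gives uniform geometric convergence in total variation, and one further step turns this into (ii).
So Theorem~\ref{thm:sharp} applies.

\subsection{Independent words}

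If the discourse never changes, the words are independent with a law $p$, which we assume satisfies (i).
Then $\bar H=H(p)$ and $H(q)=kH(p)-\log k!+o(1)$.
In terms of the perplexity $\mathcal P=\ee^{H(p)}$,
\[
N^*\sim\frac{\ee}{m\,k!}\,\mathcal P^{\,k-1/m}.
\]
For the ten-word window of \citet{BYK}, this is $(\ee/18)\mathcal P^{17/9}$ for pairs and $(\ee/216)\mathcal P^{107/36}$ for triples.
At any fixed multiple of the first length exceeding one, the pair table predicts almost none of the triples.
Yet the triple table determines almost all co-occurrences of orders four to ten at every fixed fraction of the second length.

\section{Conclusion}

For the sources considered here, orders above $k$ add almost no new counts until the corpus has about $n^{k-1/m}$ words.
For regular sources with $W\ge k+2$, they pass from almost entirely recoverable to almost entirely unrecoverable at the length \eqref{eq:Nstar}.
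The lower bounds also hold for tables pruned by a minimum support, whereas the recovery results use unpruned tables.
All the results concern the counts of the corpus. Above the threshold, lower orders may still determine the word vectors well.

Our hypotheses exclude Zipfian text, in which some words are far more probable than $1/n$.
The estimator for Theorem~\ref{thm:sharp} is a posterior sample and needs the law of the source.
We do not know whether an efficient estimator reaches $N^*$.

\section*{Appendix}

We prove Theorem~\ref{thm:sharp}. Put $\theta=\log\gamma$ and $\mu(S)=mNq(S)$.
The letter $C$ denotes constants that depend only on $k,W,\Lambda,g_0,\gamma$, and never on the parameters $L$ and $\eta$ below.
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with all parameters fixed.

Condition (i) gives $N=\Theta(n^{k-1/m})$ and
\begin{equation}
\label{eq:mu}
n^{-1/m}/C\le\mu(S)\le Cn^{-1/m}\qquad\text{for all }S.
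\end{equation}
Write $X(\sigma)$ for the multiset carried by a slot $\sigma$. By the definition of $N^*$, for each $t\ge W$,
\begin{equation}
\label{eq:balance}
\bar H+\E\sum_{\sigma\text{ ending at }t}\log\mu(X(\sigma))=m\bigl(1+\log(N/N^*)\bigr)=m(1+\theta)+o(1).
\end{equation}
Condition (ii) implies that the joint law of the words in two intervals at distance $g\ge g_0$ is within a factor $1\pm\ee^{-g/g_0}$ of the product law.
The same holds, with one such factor per gap, for several intervals. We also have
\begin{equation}
\label{eq:rate}
r\bar H\le H(x_1,\dots,x_r)\le r\bar H+C.
\end{equation}
Indeed, the excess over $r\bar H$ is the mutual information between $x_1,\dots,x_r$ and the infinite past.
By (ii), the words from position $g_0$ onwards contribute at most $\log2$.
By (i), each earlier word contributes at most $\log\Lambda$ more.

\begin{lemma}
\label{lem:lower}
$H(Y\mid X)\ge mN\theta-o(N)$.
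\end{lemma}
\begin{proof}
Compare $h_k$ with independent Poisson variables of means $\mu(S)$. Gibbs' inequality gives
\[
H(h_k)\le\sum_S\E\bigl[\mu(S)-h_k(S)\log\mu(S)+\log h_k(S)!\bigr].
\]
The first terms sum to $mN$. By \eqref{eq:balance}, the second terms sum to $N\bar H-mN(1+\theta)+o(N)$.
The third terms sum to $o(N)$, by $\log r!\le\binom r2$ and \eqref{eq:repeat}.
The lower-order tables have entropy $O(n^{k-1}\log n)=o(N)$. Now use \eqref{eq:HYX} and \eqref{eq:rate}.
\end{proof}

\subsection*{Copied and scattered blocks}

Since $X$ and $Y$ have the same table $h_k$, some bijection $\pi$ from the slots of $Y$ to those of $X$ preserves the multisets carried.
Fix one as a function of $(X,Y)$.
Cut the positions of $Y$ into blocks of fixed length $L\ge2W$, and attach the leftover positions to the last block.
For any block other than the first and last, its \emph{root} is the preceding $W-1$ positions, and its \emph{stretch} is the root together with the block.
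Suppose that the stretch has distinct words.
The block is \emph{copied} if these words occur consecutively in $X$, forwards or backwards.
It is \emph{scattered} if it is not copied and $\pi$ maps the slots of the stretch to slots at pairwise distance more than $2J$.

\begin{lemma}
\label{lem:types}
The expected fractions of copied and scattered blocks are $\alpha+o(1)$ and $1-\alpha+o(1)$, respectively.
\end{lemma}
\begin{proof}
Fix a large $r$ and group the blocks into runs of $r$.
Since $\rho=\Theta(1)$, Lemma~\ref{lem:count} shows that, with probability $1-o(1)$, every alignment of every passage of length $rL$ has $D\le b$.
A given run has distinct words with probability $1-o(1)$.
When both events hold, $\pi$ restricts to an alignment of the run with $D\le b$.
We claim that at most $C$ blocks of such a run are neither copied nor scattered.

Discard the first block of the run. Each index lies in at most two stretches.
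At most $b$ clusters are crowded, and by Lemma~\ref{lem:shape}(a) at most $b$ clusters have more than one slot.
A stretch with no slot in a cluster of either kind is scattered or copied.
Crowded clusters with one slot affect at most $2b$ stretches.

Now take a cluster with $v$ positions and $s>1$ slots, and let $I$ be the set of indices used by the slots that map into it.
For $i\in I$, let $v_i\ge1$ count its positions that hold the word at index $i$, and let $s_i\le m$ count the slots ending at $i$ that map into it.
Then
\[
\sum_{i\in I}(mv_i-s_i)=mv-s\le b+mk.
\]
So all but at most $b+mk$ indices of $I$ are \emph{full}, meaning that $v_i=1$ and $s_i=m$.
If $i$ is full then $i-1\in I$. Hence $I$ is a union of at most $b+mk$ intervals.
With at most $C$ exceptions, a stretch that meets $I$ therefore consists of full indices.
All its slots then map into the cluster, and each of its words occupies one position there.
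By Lemma~\ref{lem:shape}(b), the block is copied. This proves the claim.
As $r$ is arbitrary, the expected fraction of blocks of neither type is $o(1)$.

Every $j$-slot that ends in a copied block is shared.
Suppose that a shared $j$-slot ends in a scattered block.
Two of the slots inside it have the same multisets as two intersecting slots of $X$, but their images under $\pi$ are far apart.
So one of these multisets has count at least two in $h_k$.
By \eqref{eq:repeat}, a given stretch contains such a slot with probability $O(N/n^k+1/n)=o(1)$. The lemma follows.
\end{proof}

\subsection*{Counting continuations}

Fix $0<\eta<1/4$ and a perfect square $L\ge1$.
Consider the positions $t+1,\dots,t+L$ of $Y$, with root $t-W+2,\dots,t$, and let $\cE$ be the set of $mL$ slots that end in them.
Let $R$ be a deterministic union of at most two intervals of positions, and call a slot \emph{open} if it is not contained in $R$.
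Put $u=\eta+1-|R|/N$.
Open slots end at no more than $N-|R|+2W$ positions. So, for large $n$,
\begin{equation}
\label{eq:open}
\E\,\#\{\text{open slots of $Y$ carrying }S\}\le u\,\mu(S).
\end{equation}

For $z\in\cV^L$, cut $z$ into $\sqrt L$ consecutive pieces of length $\sqrt L$, and let $\nu(z)$ be the product of their probabilities under the source.
Thus $\sum_z\nu(z)=1$.
Let $z(\sigma)$ be the multiset that $\sigma\in\cE$ would carry if $z$ followed the root.
For $F\subseteq\cE$, put
\[
g_F(z)=\nu(z)\prod_{\sigma\in F}\frac{\mathbf 1\{\text{an open slot of $Y$ carries }z(\sigma)\}}{u\,\mu(z(\sigma))}
\]
if the words of the root and of $z$ are all distinct, and $g_F(z)=0$ otherwise.
Let $f(F)$ be the largest $f\le L$ such that $F$ contains every slot ending in $t+1,\dots,t+f$.

\begin{lemma}
\label{lem:rooted}
There is $K=C\eta^{-m}$ such that, for large $n$ and all $t$, $R$ and $F$, we have $\E\sum_zg_F(z)\le K^{f(F)+1}$.
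\end{lemma}
\begin{proof}
Condition on the root words, and fix $z$ such that all the words are distinct.
By (i), the other positions remain $\Lambda$-diffuse.
The product of indicators is at most the number of word-preserving maps $\phi$ from $F$ to open slots of $Y$.
It suffices to bound the expected number of such maps, divided by $\prod_{\sigma\in F}u\mu(z(\sigma))$, by $K^{f(F)+1}$.
By \eqref{eq:mu}, each factor of this product is at least $\eta n^{-1/m}/C$.

Split the image of $\phi$ into clusters.
Those that contain a root position together form the \emph{rooted part}, and the others are \emph{free}.
Suppose that the rooted part has $s_0$ slots and $v_0$ positions outside the root.
Let $I$ be the set of indices beyond $t$ used by the slots that map into it.
Their words are distinct and are not root words, so $s_0\le m|I|\le mv_0$.

Count the maps as in Lemma~\ref{lem:count}. After division, a free cluster of defect $\delta$ contributes $O(n^{-\delta/m})$.
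The rooted part has $O(1)$ placements and contributes $O(n^{-(mv_0-s_0)/m})$.
Placing a free cluster within distance $J$ of the root or of another cluster gives a further factor $O(J/N)$.
So, at an additive error of $o(1)$, we may assume that $s_0=mv_0$ and that the free clusters are single slots, more than $J$ from each other, from the root and from the rooted part.
Here we used $W\ge k+2$, through Lemma~\ref{lem:shape}(a).

The equality $s_0=m|I|=mv_0$ means that all $m$ slots ending at each index of $I$ belong to $F$ and map into the rooted part.
These slots include the preceding index, so $I=\{t+1,\dots,t+v_0\}$ and $v_0\le f(F)$.
The words indexed by $I$ occupy one position each, and they exhaust the non-root positions of the rooted part.
Root words therefore occupy their own positions.
Consecutive indices share a slot, so each successive word lies within distance $W$ of the previous one.
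This leaves at most $(2W)^{v_0}$ possibilities for $\phi$ on the rooted part.
Each has conditional probability at most $(\Lambda/n)^{v_0}$ and is divided by at least $(\eta n^{-1/m}/C)^{mv_0}$.

By (ii), the events for the free slots are independent of each other and of the rest, up to a factor $1+o(1)$.
By \eqref{eq:open}, summing over the location of a free slot contributes at most $1$ after division.
The total is at most
$(1+o(1))\sum_{v_0=0}^{f(F)}(C\eta^{-m})^{v_0}+o(1)$, which is at most $K^{f(F)+1}$ for a suitable $K$.
\end{proof}

Apply the lemma to $X$ with $L=1$, $R=\emptyset$, $F=\cE$ and $\eta=1/5$.
The function $g_\cE+1/n$ is determined by the root and $T$, and has expected mass at most $C$.
If the window has distinct words, its cost is at most $C$, by (i) and \eqref{eq:mu}.
Otherwise, which has probability $O(1/n)$, its cost is at most $\log n$. So \eqref{eq:code} gives
\begin{equation}
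\label{eq:oneword}
H(x_t\mid x_1,\dots,x_{t-1},T)\le C\qquad(t\ge W).
\end{equation}

\subsection*{The entropy bound}

\begin{lemma}
\label{lem:upper}
$H(Y\mid X)\le(1-\alpha)\,mN\theta+o(N)$.
\end{lemma}
\begin{proof}
Fix $0<\eta<1/4$ and a perfect square $L\ge2W$. Write $\tau=\eta\log(1/\eta)$.

\emph{Step 1: hiding part of $X$.}
Partition the positions of $X$ into intervals of lengths between $J$ and $2J$.
Put each interval into a set $A$ with probability $\eta$, independently of each other and of $(X,Y)$.
Let $X_A$ be the words in $A$, and let $U$ consist of $A$ and the words of $X$ outside $A$.
Expanding $H(X_A,Y\mid U)$ in two ways gives
\[
H(Y\mid X)=H(Y\mid U)+H(X_A\mid Y,U)-H(X_A\mid U).
\]
By (i), $H(X_A\mid U)\ge\eta N\log(n/\Lambda)$.
Since $Y$ determines $T$, the chain rule and \eqref{eq:oneword} give $H(X_A\mid Y,U)\le C\eta N+o(N)$. Hence
\begin{equation}
\label{eq:hide}
H(Y\mid X)\le H(Y\mid U)-\eta N\log n+C\eta N+o(N).
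\end{equation}
Call a slot of $X$ \emph{hidden} if it meets $A$, and a slot of $Y$ hidden if its image under $\pi$ is hidden.
All but $O(N/J)$ slots of $X$ lie within one interval, so the expected number of hidden slots is $\eta mN+O(N/J)$.

\emph{Step 2: encoding $Y$ given $U$.}
Read the blocks of $Y$ in cyclic order, starting from an independent, uniformly chosen block.
With each block, reveal also the set $F$ of non-hidden slots that end in it.
The starting block and the first and last blocks of the text have total entropy $O(\log n)$.
For any other block $B$, fix the starting block and let $R$ be the set of positions already read. It contains the root of $B$.
Define $u$, $\cE$ and $g_F$ as before.

From $U$ we know the table of all non-hidden slots.
Subtracting those contained in $R$ gives the table of the non-hidden open slots of $Y$.
We can therefore compute $g'_F$, defined like $g_F$ but with ``open'' replaced by ``open and non-hidden''.
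Clearly $g'_F\le g_F$. At the true pair $(F,B)$, all the indicators in $g'_F$ equal one.

Let $\chi(z)=1$ if the root followed by $z$ has distinct words and occurs in $X$ outside $A$, forwards or backwards, and let $\chi(z)=0$ otherwise.
Put $Q(F)=\eta^{|\cE\setminus F|}(1-\eta)^{|F|}$. We apply \eqref{eq:code} to the pair $(F,B)$ with
\[
g(F,z)=Q(F)\bigl(g'_F(z)\,K^{-f(F)-1}+\chi(z)+n^{-L}\bigr).
\]
The first term has expected mass at most $1$ by Lemma~\ref{lem:rooted}, and the third has mass $1$.
The mass of the second is at most twice the largest number of occurrences in $X$ of any sequence of $W-1$ distinct words.
Occurrences of such a sequence are disjoint.
Since $W-1\ge k+1$, some such sequence occurs at least $W+k$ times with probability at most
$n^{W-1}\bigl(N(\Lambda/n)^{W-1}\bigr)^{W+k}=o(1/N)$.
So the total expected mass is at most $C$.

\emph{Step 3: the cost of a block.}
Let $\Delta=|\cE\setminus F|$ be the number of hidden slots ending in $B$, and put
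\[
\omega=\log\frac1{\nu(B)}+\sum_{\sigma\in\cE}\log\mu(Y(\sigma)).
\]
Group $\omega$ into $\sqrt L$ terms, one for each piece of $B$.
By (i) and \eqref{eq:mu}, each term has absolute value at most $C\sqrt L$, so $|\omega|\le CL$.
By (ii), their covariances decay geometrically with their distance, so $\operatorname{Var}\omega\le CL^{3/2}$.
Together with \eqref{eq:balance} and \eqref{eq:rate}, this gives
\begin{equation}
\label{eq:omega}
\E\,|\omega-mL(1+\theta)|\le CL^{3/4}+o(1).
\end{equation}
If the stretch has distinct words, then \eqref{eq:mu} and $u\ge\eta$ show that the first term of $g$ bounds the cost by
\begin{equation}
\label{eq:cost}
\Bigl[\log\frac1{Q(F)}+\Delta\Bigl(\frac{\log n}{m}+C\log\frac1\eta\Bigr)\Bigr]
+\Bigl[\omega+mL\log u+(f(F)+1)\log K\Bigr].
\end{equation}
The first bracket is non-negative, and we charge it to every block.
By the count of hidden slots in Step~1 and $J\ge\log^2n$, its expected sum over blocks is at most $\eta N\log n+C\tau N+o(N)$.
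The second bracket is always at most $CL\log(1/\eta)$.
We bound the cost beyond the first bracket according to the type of the block.
\begin{itemize}
\item \emph{Scattered.} The images of the slots of $\cE$ meet disjoint sets of intervals.
Given $(X,Y)$, they are therefore hidden independently, each with probability at least $\eta$, so $f(F)$ has conditional mean at most $1/\eta$.
By \eqref{eq:omega}, the expected contribution of this case is at most
\[
\Pr[B\text{ is scattered}]\cdot mL(1+\theta+\log u)+CL^{3/4}+(1+1/\eta)\log K+o(1).
\]
\item \emph{Copied.} Given $(X,Y)$, the leftmost copy of the stretch avoids $A$ with probability at least $1-2\eta$.
In that case $\chi(B)=1$, and there is no further cost. Otherwise we use \eqref{eq:cost}.
The expected contribution is at most $C\tau L$.
\item \emph{Neither.} If the stretch has distinct words we use \eqref{eq:cost}, and by Lemma~\ref{lem:types} such blocks contribute $o(N)$ in total.
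Otherwise the term $n^{-L}$ bounds the further cost by $L\log n$, and this case has probability $O(1/n)$.
\end{itemize}

\emph{Step 4: summation.}
The rank of a given block in the reading order is uniform and independent of its type.
Averaging over the starting block therefore replaces $\log u$ by
\[
\int_0^1\log(\eta+x)\,dx+o(1)\le-1+C\tau+o(1).
\]
By Lemma~\ref{lem:types}, the expected number of scattered blocks is $(1-\alpha+o(1))N/L$.
The chain rule now gives
\[
H(Y\mid U)\le\eta N\log n+(1-\alpha)mN\theta+C\tau N+C_\eta NL^{-1/4}+o(N),
\]
where $C_\eta$ does not depend on $L$. The term $\eta N\log n$ cancels in \eqref{eq:hide}, leaving
\[
\limsup_{n\to\infty}\frac{H(Y\mid X)-(1-\alpha)mN\theta}{N}\le C\tau+C_\eta L^{-1/4}.
\]
The left side depends on neither $L$ nor $\eta$. Let $L\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $\gamma<1$, then $\theta<0$. Since $H(Y\mid X)\ge0$, Lemma~\ref{lem:upper} gives $(1-\alpha)|\theta|\le o(1)$, so $\alpha\to1$.
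If $\gamma>1$, then $\theta>0$, and Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $\alpha\theta\le o(1)$, so $\alpha\to0$.
In both cases Lemma~\ref{lem:replica} gives the stated limit of $\err_j$.
\end{proof}

\end{document}
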